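\documentclass[twocolumn,pra,aps,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}
\def\sectiontext#1{\smallskip{\it #1.---}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Mutual and Holevo Information Bounded through One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\'orecki, Lu, Macchiavello and Maccone bounded the mutual information
by the Fisher information, and the Holevo information by the quantum
Fisher information. We obtain all of these bounds, with the same
constants and for the same priors, from one argument in three steps:
Jensen's inequality, an integration by parts against the posterior, and
the Cauchy--Schwarz inequality. In the quantum case the pretty good
measurement replaces the posterior. Mixed states are treated directly,
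in any dimension, without purifications, operator monotonicity,
positivity of the relative entropy or data processing. For a flat prior
and constant Fisher information, the argument also improves the
coefficient in the classical bound by a factor $\sqrt3$.
\end{abstract}

\maketitle

What an observation $x$ reveals about a parameter $\phi$ can be
quantified locally, by the Fisher information (FI), or globally, by the
mutual information (MI). The Efroimovich inequality~\cite{efroimovich},
an entropic form of the van Trees inequality~\cite{vantrees}, bounds the
MI by the FI. However, it involves the FI of the prior, which is
infinite even for a flat prior on an interval. Aras \emph{et
al.}~\cite{aras} removed this term for log-concave priors. G\'orecki,
Lu, Macchiavello and Maccone~\cite{gorecki} then found one bound valid
for every prior on an interval and another valid for every
differentiable prior, and they extended both to the Holevo information.
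A different bound, based on Fourier analysis, is discussed in~\cite{lu}.

The proofs in~\cite{gorecki} construct an envelope that lies above all
the weighted likelihoods, or above all the weighted states.
Melo~\cite{melo} rederived the classical bounds from a pointwise version
of the same construction. The quantum bounds take considerably more
work. In~\cite{gorecki} they are proved for pure states with the help of
two operator lemmas, and then carried over to mixed states by an optimal
purification and data processing. We know of no other proof of them.

Here we prove the classical and quantum bounds by a single argument that
needs no envelope. We first remove the logarithm by Jensen's inequality.
What is left is the expectation value of a likelihood ratio, which can
be integrated by parts equally well for probability distributions and
for density operators.

\sectiontext{Bounding mutual information by integration by parts}
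Let $p(x|\phi)$ be differentiable in $\phi$. We denote $d/d\phi$ by a
dot and write $\av{A}_\phi=\sum_x p(x|\phi)A(x)$. The score
$L_\phi(x)=\dot p(x|\phi)/p(x|\phi)$ satisfies
\begin{equation}\label{eq:score}
\av{L_\phi}_\phi=0,\qquad \av{L_\phi^2}_\phi=F(\phi),
\end{equation}
where $F$ is the FI. The parameter is a random variable $\Phi$ whose
prior may be any probability measure. We write $\theta$ for a value
drawn from the prior and $\E$ for the average over $\theta$. With
$p(x)=\E\,p(x|\theta)$, the MI is
\begin{equation}\label{eq:mi}
I(X,\Phi)=\E\av{\ln M_\theta}_\theta,\qquad
M_\theta(x)=\frac{p(x|\theta)}{p(x)},
\end{equation}
where $M_\theta(x)=0$ if $p(x)=0$. Clearly
\begin{equation}\label{eq:povm}
M_\theta\ge0,\qquad \E M_\theta\le1 .
\end{equation}
The two classical bounds of~\cite{gorecki} are the following.

\begin{theorem}\label{thm:1}
For every prior supported in a bounded interval $[a,b]$,
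\begin{equation}\label{eq:thm1}
I(X,\Phi)\le\ln\Big(1+\frac12\int_a^b d\phi\,\sqrt{F}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
For every prior with a differentiable density $p(\phi)$ and entropy
$H(\Phi)=-\E\ln p(\theta)$,
\begin{equation}\label{eq:thm2}
I(X,\Phi)\le\ln\Big(\frac12\int_{-\infty}^{\infty}\!d\phi\,
\sqrt{Fp^2+\dot p^2}\Big)+H(\Phi).
\end{equation}
\end{theorem}

\textit{Proof of both theorems.}
As in~\cite{gorecki}, we introduce a weight. Let the prior be supported
in an interval $[a,b]$, now possibly unbounded. Let $f\ge0$ be
differentiable on it and not identically zero, with limit
$f(\pm\infty)=0$ at any infinite endpoint. We show that
\begin{equation}\label{eq:main}
\begin{gathered}
I(X,\Phi)\le\ln W-\E\ln f(\theta),\\
W=\frac{f(a)+f(b)}2+\frac12\int_a^b d\phi\,\sqrt{Ff^2+\dot f^2}.
\end{gathered}
\end{equation}
Theorem~\ref{thm:1} is the case $f=1$. Theorem~\ref{thm:2} is the case
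$f=p$ on the whole line: if its integral is finite, then $p$ and
$\dot p$ are both integrable, so $p(\pm\infty)=0$. We may assume that
$W$ and $\E\ln f(\theta)$ are finite, since otherwise there is nothing
to prove. The routine convergence checks are in the Appendix.

(i) \emph{Jensen.} By Eq.~\eqref{eq:mi} and the concavity of the
logarithm,
\begin{equation}\label{eq:jensen}
I(X,\Phi)+\E\ln f(\theta)\le\ln\E\big[f(\theta)\av{M_\theta}_\theta\big].
\end{equation}

(ii) \emph{Integration by parts.} The fundamental theorem of calculus on
$[a,\theta]$ and on $[\theta,b]$ gives
\begin{equation}\label{eq:ftc}
2g(\theta)=g(a)+g(b)+\int_a^b d\phi\,\sgn(\theta-\phi)\,\dot g(\phi).
\end{equation}
Take $g(\phi)=f(\phi)p(x|\phi)$, so that $\dot g=p(x|\phi)Y_\phi(x)$
with $Y_\phi=f(\phi)L_\phi+\dot f(\phi)$. Multiply by $M_\theta(x)$,
average over $\theta$ and sum over $x$. Using $\E M_\theta\le1$ in the
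two boundary terms, we get
\begin{equation}\label{eq:parts}
2\,\E\big[f(\theta)\av{M_\theta}_\theta\big]
\le f(a)+f(b)+\int_a^b\! d\phi\,\av{B_\phi Y_\phi}_\phi ,
\end{equation}
where $B_\phi=\E[\sgn(\theta-\phi)M_\theta]$.

(iii) \emph{Cauchy--Schwarz.} By Eq.~\eqref{eq:povm} we have
$-1\le B_\phi\le1$. Hence, by Eq.~\eqref{eq:score},
\begin{equation}\label{eq:cs}
|\av{B_\phi Y_\phi}_\phi|^2\le\av{B_\phi^2}_\phi\av{Y_\phi^2}_\phi
\le Ff^2+\dot f^2 .
\end{equation}
The right side of Eq.~\eqref{eq:parts} is therefore at most $2W$, and
Eq.~\eqref{eq:jensen} gives Eq.~\eqref{eq:main}. $\square$

\sectiontext{The same argument for Holevo information}
Let $\rho_\phi$ be a differentiable family of density operators, with
average $\bar\rho=\E\rho_\theta$. The Holevo information is
$\chi=S(\bar\rho)-\E S(\rho_\theta)$, where $S(\rho)=-\tr\rho\ln\rho$
and, as this definition requires, $\E S(\rho_\theta)<\infty$. Now
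$\av{A}_\phi$ stands for $\tr(\rho_\phi A)$, and $L_\phi$ is the
symmetric logarithmic derivative, a Hermitian solution of
$\dot\rho_\phi=\frac12(L_\phi\rho_\phi+\rho_\phi L_\phi)$. Then
Eq.~\eqref{eq:score} holds with the quantum Fisher information (QFI)
$F_Q$ in place of $F$. The next statement contains Theorems 3 and 4
of~\cite{gorecki}.

\begin{theorem}\label{thm:3}
For every prior and weight $f$ as in Eq.~\eqref{eq:main},
\begin{multline}\label{eq:quantum}
\chi\le\ln\Big(\frac{f(a)+f(b)}2
+\frac12\int_a^b d\phi\,\sqrt{F_Qf^2+\dot f^2}\Big)\\
-\E\ln f(\theta).
\end{multline}
In particular, Theorems~\ref{thm:1} and~\ref{thm:2} hold with $\chi$ and
$F_Q$ in place of $I(X,\Phi)$ and $F$.
\end{theorem}

\textit{Proof.}
Fix $\epsilon>0$, put $\sigma=\bar\rho+\epsilon\openone$, and replace
the likelihood ratio by
\begin{equation}\label{eq:pgm}
M_\theta=\sigma^{-1/2}\rho_\theta\,\sigma^{-1/2}.
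\end{equation}
Since $\E M_\theta=\bar\rho\,\sigma^{-1}$, Eq.~\eqref{eq:povm} still
holds. We repeat the three steps.

(i) Diagonalize $\rho_\theta=\sum_i r_i|i\rangle\langle i|$ with
$r_i>0$. Then
\begin{equation}\label{eq:qjensen}
\begin{aligned}
\ln\av{M_\theta}_\theta
&\ge\sum_i r_i\ln\langle i|M_\theta|i\rangle\\
&\ge\sum_i r_i\ln\big(r_i\langle i|\sigma^{-1/2}|i\rangle^2\big)\\
&\ge\sum_i r_i\big(\ln r_i-\langle i|\ln\sigma|i\rangle\big).
\end{aligned}
\end{equation}
The second line uses $\rho_\theta\ge r_i|i\rangle\langle i|$. The first
and third use the concavity of the scalar logarithm, the third after
expanding $|i\rangle$ in an eigenbasis of $\sigma$. The average of the
last line over $\theta$ is
$\chi_\epsilon=-\tr(\bar\rho\ln\sigma)-\E S(\rho_\theta)$. Adding
$\ln f(\theta)$ and applying Jensen's inequality to this average, we
obtain Eq.~\eqref{eq:jensen} with $\chi_\epsilon$ in place of
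$I(X,\Phi)$.

(ii) Apply Eq.~\eqref{eq:ftc} to $g(\phi)=f(\phi)\av{M_\theta}_\phi$,
whose derivative is $\mathrm{Re}\av{M_\theta Y_\phi}_\phi$. Averaging
over $\theta$ gives Eq.~\eqref{eq:parts} with the integrand
$\mathrm{Re}\av{B_\phi Y_\phi}_\phi$.

(iii) By Eq.~\eqref{eq:povm}, $B_\phi$ is Hermitian with spectrum in
$[-1,1]$. So Eq.~\eqref{eq:cs} holds with $F_Q$, by the Cauchy--Schwarz
inequality for the form $(A,C)\mapsto\av{A^\dagger C}_\phi$.

This proves Eq.~\eqref{eq:quantum} for $\chi_\epsilon$. As
$\epsilon\downarrow0$, $\chi_\epsilon$ increases to $\chi$, by monotone
convergence in the sum over the eigenvalues of $\bar\rho$. $\square$

\sectiontext{Relation to the earlier proofs}
In the classical case the saving is moderate. The proof
in~\cite{gorecki} maximizes $f(\phi)p(x|\phi)$ over $\phi$, optimizes
over an auxiliary distribution, and bounds each maximum by a total
variation. Ref.~\cite{melo} replaces the optimization by Jensen's
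inequality and keeps the total variation. Both reach
Theorem~\ref{thm:1} through a weight with jumps. Our proof has no
maximization, and the $1$ in Eq.~\eqref{eq:thm1} is an ordinary boundary
term. The weight $f$ and the classical Cauchy--Schwarz step are taken
from~\cite{gorecki}.

The larger saving is in the quantum case. The envelope
of~\cite{gorecki} is the operator
$\frac12\int d\phi\,|\frac{d}{d\phi}(f\rho_\phi)|$, and the proof built
on it uses five further results:
\begin{enumerate}
\item a trace-norm estimate for operators of rank two;
\item the operator monotonicity of the logarithm;
\item the positivity of the quantum relative entropy;
\item the existence of purifications that attain the QFI;
\item the monotonicity of $\chi$ under the partial trace, which is a
form of strong subadditivity.
\end{enumerate}
None of them is needed here. The three scalar inequalities in
Eq.~\eqref{eq:qjensen} are the only estimates added to the classical
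proof.

The individual steps have known precedents, and our contribution is to
combine them. Steps (ii) and (iii) follow the proof of the van Trees
inequality~\cite{vantrees}. The estimation error is replaced there by
$B_\phi$, which classically is the posterior probability to the right of
$\phi$ minus that to the left. Using Jensen's inequality and then
integrating by parts against a distribution function is the
one-dimensional pattern of the mass transport proofs of isoperimetric
and logarithmic Sobolev inequalities~\cite{gromov,cordero}. At
$\epsilon=0$, Eq.~\eqref{eq:pgm} defines the pretty good
measurement~\cite{pgm}; see~\cite{mishra} for continuous ensembles.
Equation~\eqref{eq:qjensen} reproves the known fact that the relative
entropy is at most the sandwiched R\'enyi divergence of order
two~\cite{renyi}, whose link with that measurement is also known
(see~\cite{iten}). The quantum step (iii) is the estimate behind the
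quantum Cram\'er--Rao bound~\cite{helstrom}.

\sectiontext{Application to a flat prior}
In the classical case, the estimate $B_\phi^2\le1$ can be improved on
average. Let the prior be flat on $[a,b]$, and put $\ell=b-a$ and
$\bar F=\E F(\theta)$. Then $B_\phi(x)=1-2C(\phi|x)$, where $C$ is the
posterior distribution function. Since $C$ is continuous in $\phi$, the
random variable $C(\Phi|X)$ is uniform on $[0,1]$, so
$\E\av{B_\theta^2}_\theta=1/3$. For $f=1$ the integral in
Eq.~\eqref{eq:parts} equals $\ell\,\E\av{B_\theta L_\theta}_\theta$. The
Cauchy--Schwarz inequality for the joint distribution bounds it by
$\ell\sqrt{\bar F/3}$, and Eq.~\eqref{eq:jensen} gives
\begin{equation}\label{eq:flat}
I(X,\Phi)\le\ln(1+t),\qquad t=\ell\sqrt{\bar F/12}.
\end{equation}
For constant FI, this replaces the coefficient $1/2$ in
Eq.~\eqref{eq:thm1} by $1/\sqrt{12}$. It is also tighter than Theorem~2
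of~\cite{aras}, which for this prior gives the bound $t$ when $t<1$ and
$1+\ln t$ otherwise.

\sectiontext{Conclusions}
The classical and quantum bounds of~\cite{gorecki} follow from the same
three steps, Eqs.~\eqref{eq:jensen}, \eqref{eq:parts}
and~\eqref{eq:cs}. After the first step, the likelihood ratio enters
only through Eq.~\eqref{eq:povm}, which says that it is the density of a
(possibly incomplete) measurement. This is why the argument carries over
to noncommuting states.

\appendix
\section{Regularity, infinite alphabets and infinite dimension}

We check that the proofs need nothing beyond differentiability and the
integrability of $K=(Ff^2+\dot f^2)^{1/2}$, which follows from
$W<\infty$. A function that is differentiable at every point of a
compact interval and has an integrable derivative is the integral of
that derivative~\cite{rudin}. So Eq.~\eqref{eq:ftc} holds whenever
$\dot g$ is integrable, with infinite endpoints reached as limits. At an
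interior zero of $f(\phi)$ or of $p(x|\phi)$ we have $\dot g=0$, so such
terms can be dropped.

In the classical case,
\[
\sum_x\Big|\frac{d}{d\phi}\big[f(\phi)p(x|\phi)\big]\Big|
\le f\sqrt F+|\dot f|\le2K .
\]
Together with Eq.~\eqref{eq:povm}, this justifies Eq.~\eqref{eq:ftc} and
the use of Fubini's theorem in step (ii). For an infinite alphabet we
also need $\av{L_\phi}_\phi=0$ for almost every $\phi$ with
$f(\phi)>0$. On any compact interval $[u,v]$ where $f>0$, the function
$\sum_x|\dot p(x|\phi)|\le K/f$ is integrable. Hence
$\int_u^v d\phi\,\av{L_\phi}_\phi=\sum_x[p(x|v)-p(x|u)]=0$, which gives
the claim.

In the quantum case, $K$ is defined with $F_Q$, the Hilbert space is
separable, and derivatives are taken in trace norm. The operator
$L_\phi$ may be unbounded, but only $\Lambda=L_\phi\sqrt{\rho_\phi}$
enters the proof. In an eigenbasis of $\rho=\rho_\phi$, with eigenvalues
$r_i$, it is defined by
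\[
\Lambda_{ij}=\frac{2\dot\rho_{ij}\sqrt{r_j}}{r_i+r_j},\qquad
\|\Lambda\|_2^2=\sum_{ij}\frac{2|\dot\rho_{ij}|^2}{r_i+r_j}=F_Q .
\]
Entries with $r_i=r_j=0$ are set to zero. For these entries positivity
forces $\dot\rho_{ij}=0$ at every interior $\phi$, so
$\dot\rho=\frac12(\Lambda\sqrt\rho+\sqrt\rho\,\Lambda^\dagger)$ wherever
$F_Q<\infty$. Put $Z=f\Lambda+\dot f\sqrt\rho$. For bounded $A$, read
$\av{AY_\phi}_\phi$ as $\tr(\sqrt\rho\,AZ)$, and read
$\av{Y_\phi^2}_\phi$ as $\|Z\|_2^2$, which equals $K^2$ because
$\tr\dot\rho=0$. Step (iii) is then the Cauchy--Schwarz inequality for
Hilbert--Schmidt operators. The same inequality gives
$|\dot g|\le\|M_\theta\|K\le K/\epsilon$, which justifies
Eq.~\eqref{eq:ftc} and Fubini's theorem in the quantum step (ii).

\end{document}
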